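\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\GMP}{\mathcal{G}_{m,n}^{\textup{MP}}}
\newcommand{\SB}{\textup{SB}}
\newcommand{\LP}{\textup{LP}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\topic}[1]{\medskip\paragraph{\textbf{#1}}}

\title[A Short Proof that GNNs Represent Strong Branching]{A Short Proof that Graph Neural Networks Can Represent Strong Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph neural networks (GNNs) are often trained to imitate strong branching (SB) in solvers for mixed-integer linear programs (MILPs). Chen, Liu, Chen, Wang, and Yin proved that second-order folklore GNNs (2-FGNNs) approximate SB scores in probability under any data distribution, and that message-passing GNNs (MP-GNNs) do so on ``MP-tractable'' instances. We give short, self-contained proofs of both theorems. For the first, we write down a network that iterates one contraction mapping on the linear relaxation and on each of its branches. Its analysis needs only linear programming duality and Banach's fixed-point theorem. The Weisfeiler-Lehman test, the Stone-Weierstrass theorem, Lusin's theorem, and measurability lemmas all drop out. The conclusion is also stronger: a single sequence of 2-FGNNs with at most ten features per node pair converges to the SB score at every MILP, of any size, whose score is finite. The theorem for MP-GNNs then follows by a compactness argument.
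\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A mixed-integer linear program (MILP) asks for the minimum of a linear function over a polyhedron when some coordinates must be integers. Exact solvers rely on branch-and-bound. They solve the linear program (LP) obtained by dropping integrality, pick an integer variable whose value is fractional, and split the problem into two children by rounding that value down and up.

\textbf{Strong branching (SB)} picks the variable by trying every candidate. It solves the two child LPs and scores the candidate by how much the objective rises. This tends to give small search trees, at the price of two LPs per candidate.

\textbf{Graph neural networks (GNNs)} have served as cheap substitutes for this computation since the work of Gasse et al.\ \cite{gasse}. Chen, Liu, Chen, Wang, and Yin \cite{source} studied when such a substitute exists. They proved that second-order folklore GNNs (2-FGNNs) can approximate SB scores under every distribution of MILPs. They also proved that message-passing GNNs (MP-GNNs) can do so on a class of instances that they call MP-tractable, and gave an example showing that MP-GNNs fail in general. Their approximation proofs are indirect: they determine which instances the networks can tell apart, and then invoke an abstract density theorem. Since SB is itself defined by an algorithm, it is natural to ask:
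\begin{equation}\label{eq:question}
\textit{Can one simply write down GNNs that converge to the SB score?}
\end{equation}

\topic{Related works and our contributions}
The proof for 2-FGNNs in \cite[Appendix C]{source} introduces a second-order Weisfeiler-Lehman (WL) test and shows that it has the same separation power as the networks. It then shows that the test determines SB scores, using a theorem on LPs from \cite{lp}. It concludes with two measurability lemmas from \cite{lp}, Lusin's theorem, and the equivariant Stone-Weierstrass theorem of \cite{azizian}.

The work closest to ours is by Zhou, Wang, and Li \cite{zhou}, on node-anchored subgraph GNNs. Their network solves the relaxation, rounds, and solves the children in one copy of the graph per variable. We follow the same plan. However, their theorem covers only finite datasets, their rounding step uses this finiteness, and their LP solvers are supplied by the approximation theorems of \cite{lp}, which again rest on the WL test and on Stone-Weierstrass arguments.

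Simulating an optimization method by a GNN is also an established idea. It has been done for interior-point methods \cite{qian-ipm}, for the primal-dual hybrid gradient method on linear \cite{pdhg} and semidefinite \cite{qian-sdp} programs, and for a gradient method on packing and covering LPs \cite{small}. Li et al.\ \cite{pdhg} already note that simulation avoids the WL analysis for LPs. SB demands more than a small duality gap, because it rounds one particular optimal solution and rounding is discontinuous. Our contributions are as follows.
\begin{itemize}
\item We answer \eqref{eq:question} with an explicit sequence of 2-FGNNs that depends on neither the distribution nor the size of the MILP. The key point is that the LP solver converges at a known order, so a continuous staircase eventually rounds its output \emph{exactly}. This proves the 2-FGNN theorem of \cite{source} from textbook facts alone.
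\item We deduce the MP-GNN theorem of \cite{source} from the 2-FGNN theorem, by showing that every 2-FGNN coincides with an MP-GNN on any given compact set of MP-tractable instances.
\end{itemize}
No result of \cite{source}, \cite{lp}, or \cite{zhou} is used in the proofs.

\section{Preliminaries and problem setup}
\label{sec:prelim}

We work in the setting of \cite{source}. Let $V=\{1,\dots,m\}$ and $W=\{1,\dots,n\}$. A MILP is a problem
\begin{equation}\label{eq:milp}
\min_{x\in\bR^n}\ c^\top x\quad\textup{s.t.}\quad Ax\circ b,\quad \ell\le x\le u,\quad x_j\in\bZ\ \ (j\in I),
\end{equation}
with $A\in\bR^{m\times n}$, $b\in\bR^m$, $c\in\bR^n$, $\circ\in\{\le,=,\ge\}^m$, $\ell_j\in\bR\cup\{-\infty\}$, $u_j\in\bR\cup\{+\infty\}$, and $I\subset W$. A \emph{box} is a product of closed, possibly unbounded, intervals. We write the bounds as $x\in B=\prod_j B_j$ and the constraints as $Ax\in K=\prod_i K_i$, where $K_i$ is $(-\infty,b_i]$, $\{b_i\}$, or $[b_i,\infty)$. Vectors carry the Euclidean norm and matrices the operator norm.

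\topic{Graph representation}
Problem \eqref{eq:milp} is identified with a bipartite graph $G$ whose sides are $V$ and $W$. The edge weights are the nonzero $A_{ij}$. The node features are $v_i=(b_i,\circ_i)$ and $w_j=(c_j,\ell_j,u_j,\delta_I(j))$, where $\delta_I$ is the indicator of $I$. The space $\calG_{m,n}$ of these graphs is a finite disjoint union of Euclidean spaces, one for each choice of $\circ$, of $I$, and of which bounds are infinite.

In the next two definitions, $p^l,q^l,f^l,g^l,r$ are arbitrary continuous maps, the features $s,t$ are real vectors, and $l=1,\dots,L$.

\begin{definition}[MP-GNN]
An MP-GNN $F$ starts from $s_i^0=p^0(v_i)$ and $t_j^0=q^0(w_j)$, computes
\[
s_i^l=p^l\Big(s_i^{l-1},\sum_{j\in W}f^l(t_j^{l-1},A_{ij})\Big),\qquad
t_j^l=q^l\Big(t_j^{l-1},\sum_{i\in V}g^l(s_i^{l-1},A_{ij})\Big),
\]
where $f^l(\cdot,0)=0$ and $g^l(\cdot,0)=0$, and returns $F(G)_j=r\big(\sum_i s_i^L,\sum_h t_h^L,t_j^L\big)\in\bR$.
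\end{definition}

\begin{definition}[2-FGNN]\label{def:fgnn}
A 2-FGNN $F$ starts from $s_{ij}^0=p^0(v_i,w_j,A_{ij})$ and $t_{hj}^0=q^0(w_h,w_j,\delta_{hj})$, where $i\in V$, $h,j\in W$, and $\delta_{hj}$ is the Kronecker delta. It computes
\[
s_{ij}^l=p^l\Big(s_{ij}^{l-1},\sum_{h\in W}f^l(t_{hj}^{l-1},s_{ih}^{l-1})\Big),\qquad
t_{hj}^l=q^l\Big(t_{hj}^{l-1},\sum_{i\in V}g^l(s_{ij}^{l-1},s_{ih}^{l-1})\Big),
\]
and returns $F(G)_j=r\big(\sum_i s_{ij}^L,\sum_h t_{hj}^L\big)\in\bR$.
\end{definition}

Networks of both kinds are continuous maps $\calG_{m,n}\to\bR^n$. They are also \emph{equivariant}: relabeling the constraints does not change the output, and relabeling the variables permutes it accordingly.

\section{Strong branching as a target for GNNs}
\label{sec:sb}

Fix $G$. For a box $Q\subset\bR^n$, let $\LP(Q)$ be the problem
\[
\min\ c^\top x\quad\textup{s.t.}\quad x\in Q,\quad Ax\in K.
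\]
If it is feasible and bounded, its optimal set is a nonempty polyhedron. We then write $x^*(Q)$ for the unique optimal solution of least norm, and $f^*(Q)$ for the optimal value.

\begin{definition}[SB score \cite{source}]\label{def:sb}
Suppose that $\LP(B)$ is feasible and bounded. Let $B^{j,-}$ be $B$ with $u_j$ replaced by $\lfloor x^*(B)_j\rfloor$, and let $B^{j,+}$ be $B$ with $\ell_j$ replaced by $\lceil x^*(B)_j\rceil$. Set $\SB(G)_j=0$ for $j\notin I$, and
\[
\SB(G)_j=\big(f^*(B^{j,-})-f^*(B)\big)\big(f^*(B^{j,+})-f^*(B)\big)\qquad\textup{for } j\in I.
\]
\end{definition}

\topic{Remark: Finite scores}
As in \cite{source}, an infeasible child gives an infinite score. (Appendix~\ref{sec:ext} also covers the convention $0\cdot\infty=0$.) Thus $\SB(G)\in\bR^n$ means that $\LP(B)$ is feasible and bounded and that $\LP(B^{j,\pm})$ is feasible for all $j\in I$. These children are then bounded too, since $B^{j,\pm}\subset B$.

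\section{Main results}
\label{sec:main}

The hypothesis on the data is that of \cite{source}.

\begin{assumption}\label{asp}
$\bP$ is a Borel regular probability measure on $\calG_{m,n}$ under which $\SB(G)\in\bR^n$ almost surely.
\end{assumption}

\subsection{One sequence of 2-FGNNs converges to SB}

\begin{theorem}\label{thm:pointwise}
There are 2-FGNNs $F_k$, $k\ge2$, whose defining maps do not depend on $m$ or $n$, such that
\[
\|F_k(G)-\SB(G)\|=O(k^{-1/2})\qquad(k\to\infty)
\]
for every MILP $G$ with $\SB(G)\in\bR^n$. The implied constant depends on $G$. The network $F_k$ has $6k^5+1$ layers and features of dimension at most $10$.
\end{theorem}

The proof is in Appendix~\ref{sec:pf-pointwise}, and its idea is as follows. If the features $t_{hj}$ hold a matrix $X$ and the features $s_{ij}$ hold a matrix $Y$, then the two sums in Definition~\ref{def:fgnn} can compute $AX$ and $A^\top Y$. A 2-FGNN can therefore run a gradient method in each of the $n$ columns of $X$. Column $j$ first solves the relaxation. Its diagonal entry, which recognizes itself by $\delta_{jj}=1$, then rounds its own value and changes its own bound, and the column solves the two children.

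The universal approximation theorem is an immediate consequence.

\begin{theorem}[{\cite[Theorem 4.7]{source}}]\label{thm:fgnn}
If $\bP$ satisfies Assumption~\ref{asp} and $\varepsilon,\delta>0$, then some 2-FGNN $F$ satisfies
\[
\bP\big[\|F(G)-\SB(G)\|\le\delta\big]\ge1-\varepsilon .
\]
\end{theorem}

\begin{proof}
The continuous maps $F_k$ converge to $\SB$ almost surely. Hence $\SB$ is $\bP$-measurable and $F_k\to\SB$ in probability. Take $F=F_k$ with $k$ large.
\end{proof}

\subsection{MP-GNNs inherit the result on MP-tractable MILPs}

The \emph{WL test} first colors each node by its feature $v_i$ or $w_j$. In each round, the new color of a node records its old color together with the multiset of pairs (neighbor's color, edge weight). A round can only split color classes, and once a round splits none, no later round does. So the partitions of $V$ and $W$ into color classes are \emph{stable} after $m+n$ rounds.

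\begin{definition}[MP-tractability \cite{source}]
$G$ is MP-tractable if $A$ is constant on $V'\times W'$ for all stable classes $V'\subset V$ and $W'\subset W$. The set of such graphs is denoted by $\GMP$.
\end{definition}

\begin{theorem}[{\cite[Theorem 4.4]{source}}]\label{thm:mp}
If $\bP$ satisfies Assumption~\ref{asp}, $G\in\GMP$ almost surely, and $\varepsilon,\delta>0$, then some MP-GNN $F$ satisfies
\[
\bP\big[\|F(G)-\SB(G)\|\le\delta\big]\ge1-\varepsilon .
\]
\end{theorem}

The proof, in Appendix~\ref{sec:pf-mp}, involves no further linear programming. One fixed stack of message-passing layers determines an MP-tractable instance up to relabeling, so the output map $r$ can reproduce the network of Theorem~\ref{thm:fgnn}.

\section{Conclusion}

A 2-FGNN can represent strong branching because it can carry it out, with one LP solver per variable. This gives a short proof of the approximation theorems of \cite{source}, and it shows that for 2-FGNNs the feature dimension need not grow with the accuracy or with the size of the problem. The construction is not meant as a practical solver. We have not optimized its depth, and we do not bound the constant in Theorem~\ref{thm:pointwise} in terms of the size of the instance. How few layers suffice on natural families of MILPs is a question we leave open.

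\appendix

\section{Proof of Theorem~\ref{thm:pointwise}}
\label{sec:pf-pointwise}

We first give an iteration that solves LPs, then use it in a formula that converges to $\SB$, and finally check that the formula is a 2-FGNN.

\subsection{A contraction that solves LPs}

We recall two textbook facts.

\topic{Projections}
The projection $\Pi_Q$ onto a nonempty closed convex set $Q$ is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:proj}
\ip{y-\Pi_Q(y)}{x-\Pi_Q(y)}\le0\qquad\textup{for all }x\in Q.
\end{equation}
Put $R(y)=y-\Pi_K(y)$. Adding two instances of \eqref{eq:proj} gives $\ip{R(y)-R(y')}{\Pi_K(y)-\Pi_K(y')}\ge0$, that is,
\begin{equation}\label{eq:firm}
\ip{R(y)-R(y')}{y-y'}\ge\|R(y)-R(y')\|^2 .
\end{equation}

\topic{LP duality}
Let $Q$ be a box and let $g_1,\dots,g_N$ be affine functions. If $x^*$ minimizes $\ip{a}{x}$ over $\{x\in Q: g_1(x)\le0,\dots,g_N(x)\le0\}$, then there are $\mu_1,\dots,\mu_N\ge0$ with
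\begin{equation}\label{eq:duality}
\ip{a}{x-x^*}+\sum_{\nu}\mu_\nu g_\nu(x)\ge0\qquad\textup{for all }x\in Q.
\end{equation}

\medskip

For a box $Q$ and an integer $k\ge2$, let $\xi_k(Q)$ be the point reached from $x=0$ by $k^5$ applications of the map
\begin{equation}\label{eq:T}
T(x)=\Pi_Q\left(\frac{x-k^{-3}c-k^{-1}A^\top R(Ax)}{1+k^{-4}}\right).
\end{equation}
This is a projected gradient step for $\frac12\|x\|^2+k\,c^\top x+\frac12k^3\|R(Ax)\|^2$, whose weights put feasibility first, the objective second, and the norm last. Step~1 below is the multiplier argument from the theory of exact regularization \cite{mm,ft}.

\begin{lemma}\label{lem:lp}
If $\LP(Q)$ is feasible and bounded, then $\|\xi_k(Q)-x^*(Q)\|=O(k^{-1/2})$.
\end{lemma}

\begin{proof}
Write $x^*=x^*(Q)$ and $d(x)=\|R(Ax)\|$.

\emph{Step 1: duality.} The condition $Ax\in K$ is a finite list of inequalities of the form $\pm((Ax)_i-b_i)\le0$, and each left-hand side is at most $d(x)$ for every $x$. So \eqref{eq:duality} gives $M_1\ge0$ with
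\[
\ip{c}{x-x^*}+M_1d(x)\ge0\qquad(x\in Q).
\]
The optimal set is cut out by the further inequality $\ip{c}{x-x^*}\le0$. Since $x^*$ is the projection of $0$ onto this set, it minimizes $\ip{x^*}{x}$ there, by \eqref{eq:proj}. So \eqref{eq:duality} gives $\mu,M_2\ge0$ with
\[
\ip{x^*}{x-x^*}+\mu\ip{c}{x-x^*}+M_2d(x)\ge0\qquad(x\in Q).
\]
From now on let $k\ge\max\{\mu,\|A\|^2\}$, and put $M=M_1+M_2$. Adding $k-\mu$ times the first inequality to the second yields
\begin{equation}\label{eq:key}
\ip{x^*+kc}{x-x^*}\ge-Mk\,d(x)\qquad(x\in Q).
\end{equation}

\emph{Step 2: $T$ is a contraction.} For $x,x'\in\bR^n$ put $e=x-x'$ and $\rho=R(Ax)-R(Ax')$. By \eqref{eq:firm} we have $\ip{\rho}{Ae}\ge\|\rho\|^2$, so
\[
\|e-k^{-1}A^\top\rho\|^2\le\|e\|^2-2k^{-1}\|\rho\|^2+k^{-2}\|A\|^2\|\rho\|^2\le\|e\|^2 .
\]
Thus $T$ is Lipschitz with constant $(1+k^{-4})^{-1}<1$, and it has a fixed point $z\in Q$ by Banach's theorem. Since $(1+k^{-4})^{k^4}\ge2$, we get $\|\xi_k(Q)-z\|\le2^{-k}\|z\|$.

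\emph{Step 3: the fixed point is close to $x^*$.} The equation $z=T(z)$ reads $z=\Pi_Q\big(z-\gamma/(k^4+1)\big)$, where
\[
\gamma=(z-x^*)+(x^*+kc)+k^3A^\top R(Az).
\]
Hence $\ip{\gamma}{z-x^*}\le0$ by \eqref{eq:proj}. Bound the contribution of the second term of $\gamma$ by \eqref{eq:key}, and that of the third by \eqref{eq:firm} with $R(Ax^*)=0$. This gives
\[
\|z-x^*\|^2\le Mk\,d(z)-k^3d(z)^2\le\frac{M^2}{4k}.
\]
In particular $\|z\|$ stays bounded as $k\to\infty$, and Step~2 finishes the proof.
\end{proof}

\subsection{A continuous formula for the SB score}

We store an interval as four reals $(\alpha,\beta,\theta,\theta')$. The first two are its lower and upper endpoints, with an infinite endpoint replaced by $0$. The flags $\theta,\theta'$ equal $1$ if the respective endpoint is finite and $0$ otherwise. Projection onto a box acts in each coordinate by
\begin{equation}\label{eq:clip}
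y\mapsto y+\theta\max\{\alpha-y,0\}-\theta'\max\{y-\beta,0\},
\end{equation}
which is continuous in all five arguments. If the endpoints are in the wrong order, we take \eqref{eq:clip} as the definition of the projection, so that $\xi_k$ is always defined.

Let $\varphi_k:\bR\to\bR$ be the continuous function that equals $N$ on $[N-k^{-1/3},\,N+1-2k^{-1/3}]$ for each $N\in\bZ$ and is affine on each gap between these intervals. For every real $a$, integer or not,
\begin{equation}\label{eq:round}
a_k=a+O(k^{-1/2})\quad\Longrightarrow\quad\varphi_k(a_k)=\lfloor a\rfloor\ \textup{ for all large }k.
\end{equation}
Indeed, for large $k$ we have $a_k\ge\lfloor a\rfloor-k^{-1/3}$ because $k^{-1/2}=o(k^{-1/3})$, and $a_k\le\lfloor a\rfloor+1-2k^{-1/3}$ because $a<\lfloor a\rfloor+1$.

Let $B_k^{j,-}$ be $B$ with $u_j$ replaced by $\varphi_k(\xi_k(B)_j)$, and let $B_k^{j,+}$ be $B$ with $\ell_j$ replaced by $-\varphi_k(-\xi_k(B)_j)$. Define
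\begin{equation}\label{eq:F}
F_k(G)_j=\delta_I(j)\,\ip{c}{\xi_k(B_k^{j,-})-\xi_k(B)}\,\ip{c}{\xi_k(B_k^{j,+})-\xi_k(B)} .
\end{equation}

\begin{lemma}\label{lem:conv}
If $\SB(G)\in\bR^n$, then $\|F_k(G)-\SB(G)\|=O(k^{-1/2})$.
\end{lemma}

\begin{proof}
For $j\notin I$ both $F_k(G)_j$ and $\SB(G)_j$ vanish. Let $j\in I$. By Lemma~\ref{lem:lp} for $B$, \eqref{eq:round}, and the identity $\lceil a\rceil=-\lfloor-a\rfloor$, we have $B_k^{j,\pm}=B^{j,\pm}$ for all large $k$. Now apply Lemma~\ref{lem:lp} to the fixed boxes $B$ and $B^{j,\pm}$. The two inner products in \eqref{eq:F} equal $f^*(B^{j,\pm})-f^*(B)+O(k^{-1/2})$, and the claim follows.
\end{proof}

\subsection{The formula is a 2-FGNN}

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
By Lemma~\ref{lem:conv}, it remains to compute \eqref{eq:F} by a 2-FGNN. Use the features
\[
s_{ij}=(A_{ij},K_i,Y_{ij})\in\bR^6,\qquad
t_{hj}=\big(c_h,B_h,\delta_{hj},\delta_I(j),X^0_{hj},X^-_{hj},X^+_{hj}\big)\in\bR^{10},
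\]
with intervals stored as above and all entries $X,Y$ initially $0$. These initial values are continuous functions of the arguments of $p^0$ and $q^0$.

Put $Q^0_{hj}=B_h$, and $Q^\pm_{hj}=B_h$ for $h\ne j$. Let $Q^-_{jj}$ be $B_j$ with upper endpoint $\varphi_k(X^0_{jj})$, and let $Q^+_{jj}$ be $B_j$ with lower endpoint $-\varphi_k(-X^0_{jj})$. Each $Q^\sigma_{hj}$ is a continuous function of $t_{hj}$, since the two cases can be combined with weights $1-\delta_{hj}$ and $\delta_{hj}$.

For $\sigma\in\{0,-,+\}$ consider the following two consecutive layers, each of which copies all other coordinates:
\begin{align*}
Y_{ij}&\leftarrow(\mathrm{id}-\Pi_{K_i})\Big(\sum_{h\in W}A_{ih}X^\sigma_{hj}\Big),\\
X^\sigma_{hj}&\leftarrow\Pi_{Q^\sigma_{hj}}\left(\frac{X^\sigma_{hj}-k^{-3}c_h-k^{-1}\sum_{i\in V}A_{ih}Y_{ij}}{1+k^{-4}}\right).
\end{align*}
They have the form required by Definition~\ref{def:fgnn}, with messages $f(t_{hj},s_{ih})=A_{ih}X^\sigma_{hj}$ and $g(s_{ij},s_{ih})=A_{ih}Y_{ij}$. Together they apply the map \eqref{eq:T} for the box $\prod_hQ^\sigma_{hj}$ to column $j$ of $X^\sigma$, for all $j$ at once.

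Repeat this pair of layers $k^5$ times with $\sigma=0$. Every column of $X^0$ is then $\xi_k(B)$, so $\prod_hQ^\pm_{hj}=B_k^{j,\pm}$. Next repeat it $k^5$ times with $\sigma=-$ and $k^5$ times with $\sigma=+$. Column $j$ of $X^\pm$ is then $\xi_k(B_k^{j,\pm})$. A last layer sets
\[
t_{hj}\leftarrow\delta_I(j)\,c_h\,\big(X^-_{hj}-X^0_{hj},\ X^+_{hj}-X^0_{hj}\big),
\]
and $r$ multiplies the two coordinates of $\sum_ht_{hj}$. The result is \eqref{eq:F}. There are $6k^5+1$ layers, and none of the maps involves $m$ or $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mp}}
\label{sec:pf-mp}

The next lemma combines three known ideas, each of which we prove in the form needed. Multisets can be encoded by their moments \cite{maron,amir}. WL colors determine an MP-tractable instance \cite[proof of Theorem A.3]{source}. On a compact set, continuous invariants factor continuously through a separating one \cite{dym}.

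\begin{lemma}\label{lem:transfer}
Let $\Phi:\calG_{m,n}\to\bR^n$ be continuous and equivariant, and let $C\subset\GMP$ be compact. Then some MP-GNN equals $\Phi$ on $C$.
\end{lemma}

\begin{proof}
\emph{Step 1: the layers.} For a real vector $z$, let $\psi(z)$ list all monomials of degree at most $2(m+n)$ in its coordinates. A signed measure $\lambda$ supported on at most $m+n$ points is determined by $\int\psi\,d\lambda$. To see this, take two such measures and a point in the union of their supports, and integrate a product of affine functions that is $1$ at this point and $0$ at the others.

Start from $s_i^0=K_i$ and $t_j^0=(c_j,B_j,\delta_I(j))$, with intervals stored as in Appendix~\ref{sec:pf-pointwise}. These encode $v_i$ and $w_j$ injectively. Set
\[
s_i^l=\Big(s_i^{l-1},\sum_{j}A_{ij}\,\psi(t_j^{l-1},A_{ij})\Big),\qquad
t_j^l=\Big(t_j^{l-1},\sum_{i}A_{ij}\,\psi(s_i^{l-1},A_{ij})\Big).
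\]
The messages vanish when $A_{ij}=0$. The first sum is $\int\psi\,d\lambda$, where the mass of $\lambda$ at $(t,a)$ is $a$ times the number of $j$ with $(t_j^{l-1},A_{ij})=(t,a)$. It therefore encodes exactly the multiset of these pairs with $A_{ij}\ne0$, and likewise for the second sum. So the features are WL colors, and those of round $L=m+n$ give the stable partition. Run $L+1$ rounds, followed by a layer that applies $\psi$ to every feature. The input of $r$ is then the continuous map
\[
H(G,j)=\Big(\sum_i\psi(s_i^{L+1}),\ \sum_h\psi(t_h^{L+1}),\ \psi(t_j^{L+1})\Big).
\]

\emph{Step 2: $H$ determines $\Phi$.} Suppose that $G,G'\in\GMP$ and $H(G,j)=H(G',j')$. The two graphs have the same multisets of colors in round $L+1$, and $j$ and $j'$ have the same color. So we can relabel $G'$ in such a way that $j'=j$ and these colors agree node by node. By equivariance this does not change the number $\Phi(G')_{j'}$.

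Each color contains the earlier ones, so the two graphs now have the same node features, the same colors in round $L$, and the same stable classes. Let $i\in V$ and let $W'\subset W$ be a stable class. Since $s_i^{L+1}$ encodes the multiset of pairs $(t_h^L,A_{ih})$ with $A_{ih}\ne0$, we have
\[
\sum_{h\in W'}A_{ih}=\sum_{h\in W'}A'_{ih}.
\]
By MP-tractability, all terms within each sum are equal. Hence $A=A'$, so $G=G'$ and $\Phi(G)_j=\Phi(G')_{j'}$.

\emph{Step 3: the output map.} By Step~2, there is a function $r$ on the compact set $H(C\times W)$ with $r(H(G,j))=\Phi(G)_j$. For closed $E\subset\bR$, the set $r^{-1}(E)$ is the image under $H$ of the compact set $\{(G,j)\in C\times W:\Phi(G)_j\in E\}$, so it is closed. Thus $r$ is continuous, and by Tietze's theorem it extends continuously to the ambient Euclidean space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mp}]
Theorem~\ref{thm:fgnn} gives a 2-FGNN $\Phi$ with $\bP[\|\Phi(G)-\SB(G)\|\le\delta]\ge1-\varepsilon/2$. The set $\GMP$ contains a Borel set of probability one, and finite Borel measures on Euclidean spaces are inner regular. So there is a compact $C\subset\GMP$ with $\bP[C]\ge1-\varepsilon/2$. By Lemma~\ref{lem:transfer} some MP-GNN equals $\Phi$ on $C$, and it is within $\delta$ of $\SB$ with probability at least $1-\varepsilon$.
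\end{proof}

\section{Extensions of the results}
\label{sec:ext}

\subsection{Other SB scores}
The product rule enters only through the last layer and $r$. For a score that is any continuous function of the two objective gains, append the coordinate $\delta_{hj}\delta_I(j)$ to $t_{hj}$ in the last layer. Its sum over $h$ is $\delta_I(j)$, and $r$ can return this number times the given function. Pointwise convergence persists, and hence so do Theorems~\ref{thm:fgnn} and~\ref{thm:mp}.

One might also assign the product score $0$ when one gain is zero and the other child is infeasible. In that case let $r$ truncate each factor to $[-\log k,\log k]$ before multiplying. The product is then $O(k^{-1/2}\log k)$ in the new case, and is unchanged for large $k$ in the old ones.

\subsection{Varying MILP sizes}
The same networks $F_k$ serve for all $m$ and $n$. The proof of Theorem~\ref{thm:fgnn} therefore applies without change to distributions on the disjoint union of all the spaces $\calG_{m,n}$.

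\subsection{Subgraph GNNs}
Both messages of $F_k$ use $s_{ih}$ only through the edge weight $A_{ih}$, and they vanish when this weight is zero. So $F_k$ consists of $n$ independent runs of message passing on $G$, with variable $j$ marked in run $j$. This is a node-anchored subgraph GNN in the sense of \cite{zhou}. For the score of Definition~\ref{def:sb}, the proof of Theorem~\ref{thm:fgnn} thus extends \cite[Theorem 1]{zhou} from finite datasets to all distributions satisfying Assumption~\ref{asp}.

\end{document}
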